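\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}(\pi\|\mu)}
\newcommand{\IS}{\widehat{\cR}^{\mathrm{IS}}(\pi,H^t)}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{The Optimal Dependence of PAC-Bayes Bounds for Offline Bandits on the Logging Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how PAC-Bayes bounds for the importance sampling estimate must depend on the probabilities that an adaptive logger actually used. The parameter-free bounds of \cite{gos} involve only a floor $\varepsilon$ on these probabilities, fixed in advance. We prove a bound in terms of an explicit functional of the sorted inverse probabilities. For every shape of this sorted sequence, we then construct a logger showing that the bound cannot be improved, even in its leading constant, outside a set of scales of bounded logarithmic measure. As a consequence, $1/\varepsilon$ can be replaced by the realized Orlicz $\Psi$-mean of the inverse probabilities, with no penalty growing with the horizon, if and only if $\int_1^\infty dx/\Psi(x)<\infty$. Every power mean of order $p>1$ passes this test. The arithmetic mean fails it, and so does the $L\log L$ mean.
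\end{abstract}

\section{Introduction}
\label{sec:intro}

In a bandit problem, an agent repeatedly draws an action from a policy and sees the reward of that action only. In the \emph{offline} setting, $t$ such rounds have already been played by logging policies $\pi_1,\ldots,\pi_t$, each of which may depend on the earlier outcomes. The task is to certify the expected reward $\cR(\pi)$ of a new policy $\pi$, chosen after seeing the log. The usual starting point is the importance sampling estimate, which multiplies each observed reward by the weight $1/\pi_n(a)$ of its action.

PAC-Bayes bounds control the error of this estimate for all policies at once, in terms of the relative entropy to a prior $\mu$ \cite{seldin11,seldin12,flynn}. They contain a parameter $\lambda$ whose best value depends on the data. Using a technique from \cite{rts}, Gouverneur, Oechtering, and Skoglund \cite{gos} remove this parameter. At confidence $1-\beta$, their Bernstein-type bound has the order
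\begin{equation}
\label{eq:source}
\sqrt{\frac{\KL+\ln(1/\beta)+1}{t\varepsilon}},
\end{equation}
where $\varepsilon$ is a deterministic lower bound on all logging probabilities. Its appeal is that no iterated logarithm appears.

In \eqref{eq:source}, however, $\lambda$ has been tuned only to the relative entropy. The largest weight that the logger might ever use is charged to every round, although the actual weights are in the log. Bounds in terms of the \emph{average} realized weight follow from \cite[Theorem 8]{seldin12} and \cite[Theorem 1]{bals15}, but they bring back an iterated logarithm, of the horizon or of the variance. The law of the iterated logarithm shows that such a term is needed when only the total variance is used \cite{bals14}. Closest to our work, Chen, Qian, Rakhlin, and Zhivotovskiy \cite{cqrz} study scalar martingale bounds that are invariant under rescaling, and find that normalizing by the total variance costs a term of order $\ln t$ in the worst case. These results do not say what is possible between the maximum and the average.

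In this work, we answer that question. We introduce a functional $\Gamma_D$ of the sorted weights, in which $\lambda$ becomes a function of the rank of a round. We prove that $\Gamma_D/\sqrt t$, with $D=\KL+\ln(1/\beta)$, is the optimal leading term up to a factor that tends to one as $D$ grows, uniformly in the weights. The lower bound holds separately for each shape of the sorted weights, and it applies to every bound that is a monotone function of them. The integral test of the abstract follows.

Our upper bound uses the method of mixtures \cite{rs,dkl}. Our lower bound uses restarts at widely separated scales, as do proofs of the law of the iterated logarithm. The step that makes it sharp is to play the largest weights first and abandon unpromising attempts early, which leads to nested constraints like those of Derrida's generalized random energy model \cite{derrida}. The condition $\int^\infty dx/\Psi(x)<\infty$ is familiar from a different problem, that of two-weight inequalities \cite{nrtv}.

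The remaining sections are arranged as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} describes the setting and defines $\Gamma_D$.
\item Section~\ref{sec:bounds} proves the upper bound, the matching lower bound, and the integral test.
\item Section~\ref{sec:conclusion} concludes and states the limits of the results.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{General Notation}

We write $X^t=(X_1,\ldots,X_t)$ and $\ln^+x=\max\{\ln x,0\}$. The standard normal upper tail is $\overline\Phi$, and $\KL$ is the relative entropy of $\pi$ with respect to $\mu$. Given a filtration $(\cF_n)$, a variable attached to round $n$ is \emph{predictable} if it is $\cF_{n-1}$-measurable. The symbol $C_\eta$ denotes a constant that depends only on $\eta$ and may change between statements.

\subsection{Adaptively Logged Bandits}

The action set $\cA$ is finite. A \emph{logger} maps each history $H^{n-1}$ of actions and rewards to a distribution $\pi_n$ on $\cA$ with full support. No floor is assumed. The action $A_n$ is drawn from $\pi_n$, and the reward $R_n\in[0,1]$ is drawn from a fixed distribution that depends on $A_n$ and has mean $\overline r(A_n)$. We set
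\begin{equation*}
W_n(a)=\frac1{\pi_n(a)},\qquad Z_n(a)=W_n(a)\one\{A_n=a\}R_n-\overline r(a),\qquad M_t(a)=\sum_{n=1}^tZ_n(a).
\end{equation*}
The $Z_n(a)$ form a martingale difference sequence with
\begin{equation}
\label{eq:moments}
|Z_n(a)|\le W_n(a),\qquad \bE[Z_n(a)^2\mid H^{n-1}]\le W_n(a).
\end{equation}
A policy $\pi$ has expected reward $\cR(\pi)=\bE_{A\sim\pi}[\overline r(A)]$ and importance sampling estimate $\IS=\frac1t\sum_n\pi(A_n)W_n(A_n)R_n$. Thus $\IS-\cR(\pi)=\bE_{A\sim\pi}[M_t(A)]/t$.

\subsection{Weight Profiles}

A \emph{profile} is a bounded, non-increasing, nonzero function $f:(0,1]\to[0,\infty)$. Its mean is $\overline f=\int_0^1f$. The profile of a positive sequence $v^t$ equals the $k$-th largest term on $(\frac{k-1}t,\frac kt]$. We let $F_a$ be the profile of $W^t(a)$ and put
\begin{equation*}
F_\pi=\bE_{A\sim\pi}[F_A],\qquad \varepsilon_\pi=\min\{\pi_n(a):n\le t,\ \pi(a)>0\}.
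\end{equation*}
Both are computed from the log, and $F_\pi\le1/\varepsilon_\pi$.

\begin{definition}[Profile functional]
For a profile $f$ and $D\ge0$,
\begin{equation}
\label{eq:gamma}
\Gamma_D(f)=\inf_\lambda\left\{\frac D{\lambda(0)}+\int_0^\infty\frac{ds}{\lambda(s)}+\frac12\int_0^1\lambda\Big(\ln\frac1x\Big)f(x)\,dx\right\},
\end{equation}
where the infimum is over non-decreasing functions $\lambda:[0,\infty)\to(0,\infty)$.
\end{definition}

The functional is non-decreasing and jointly concave in $(D,f)$. It satisfies $\Gamma_D(\theta f)=\sqrt\theta\,\Gamma_D(f)$ and, for $D>0$, $\Gamma_{D+C}\le(1+C/D)\Gamma_D$. Moreover,
\begin{equation}
\label{eq:sandwich}
\sqrt{2D\overline f}\le\Gamma_D(f)\le\sqrt{2D\overline f}+\Gamma_0(f).
\end{equation}
The first inequality uses $\lambda\ge\lambda(0)$, and the second follows by adding a constant to $\lambda$.

\begin{example}[A single burst]
\label{ex:burst}
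Let $s_0=\ln(\|f\|_\infty/\overline f)$. Taking $\lambda(s)=\lambda_0+\one\{s>s_0\}\sqrt{2e^s/\|f\|_\infty}$ and optimizing $\lambda_0$ gives
\begin{equation}
\label{eq:burst}
\Gamma_D(f)\le\sqrt{2\overline f}\,\big(\sqrt{D+s_0}+2\big).
\end{equation}
If $f$ is the indicator of $(0,1/m]$, comparing $\lambda$ with $\lambda(\ln m)$ in each term of \eqref{eq:gamma} gives $\Gamma_D(f)^2\ge2\overline f(D+\ln m)$. So concentrating the weight on a fraction $1/m$ of the rounds effectively adds $\ln m$ to $D$.
\end{example}

\section{PAC-Bayes Bounds and Their Limits}
\label{sec:bounds}

\subsection{A Scale-Invariant Bound for Martingales}

We need two tools. The first is classical \cite{dv}. The second is a union bound over infinitely many nonnegative bets, whose cost is their total expected logarithmic loss rather than their number.

\begin{lemma}[Donsker-Varadhan's inequality]
\label{lem:dv}
For all distributions $\pi,\mu$ on $\cA$ and all $g:\cA\to\mathbb R$, we have $\bE_{A\sim\pi}[g(A)]\le\KL+\ln\bE_{A\sim\mu}[e^{g(A)}]$.
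\end{lemma}

\begin{lemma}[Union bound by logarithmic loss]
\label{lem:union}
Let $(E_i)$ be countably many positive random variables with $\bE[E_i]\le1$. Then $\bE[\sup_iE_i]\le2+2\sum_i\bE[\ln(1/E_i)]$.
\end{lemma}

\begin{IEEEproof}
The function $\phi(x)=x-1-\ln x$ is nonnegative, and $x\le2+2\phi(x)$ because $x\ge2\ln x$. Hence $\sup_iE_i\le2+2\sum_i\phi(E_i)$. Finally, $\bE[\phi(E_i)]\le\bE[\ln(1/E_i)]$.
\end{IEEEproof}

\begin{proposition}[Profile bound for one martingale]
\label{prop:mart}
Let $Z^t$ be a martingale difference sequence. Let $v_n>0$ and $c_n\ge0$ be predictable, and assume $\bE[e^{bZ_n}\mid\cF_{n-1}]\le e^{b^2v_n/2}$ for every predictable $b$ with $|b|c_n\le1$. Let $f$ be the profile of $v^t$ and $c=\max_nc_n$. For every $\eta\in(0,1/3]$, there is a random variable $U\ge0$ with $\bE[e^U]\le2$ such that, with $u=U+C_\eta$,
\begin{equation*}
\Big|\sum_{n=1}^tZ_n\Big|\le(1+7\eta)\sqrt t\,\Gamma_u(f)+4c\Big(u+\ln\frac{\|f\|_\infty}{\overline f}\Big).
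\end{equation*}
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Mixtures at every scale.} Let $\Theta\in\{2^k:k\in\mathbb Z\}$, which we view as a guess of the total variance. Give round $n$ the predictable level $\ell_n=\lfloor\sqrt{\ln^+(tv_n/\Theta)}\rfloor$. For $i\ge0$, let $\rho_i=\eta^2\Theta/(i+1)^6$, and let $\xi_i\sim\mathcal N(0,1/\rho_i)$ be independent of each other and of the data. For $j\ge0$, define
\begin{equation*}
b_n=\xi_{\ell_n}\one\{\ell_n\le j,\ |\xi_{\ell_n}|c_n\le1\},\qquad E_{\Theta,j}=\bE_\xi\Big[\exp\sum_{n=1}^t\Big(b_nZ_n-\frac{b_n^2v_n}2\Big)\Big].
\end{equation*}
By assumption, $\bE[E_{\Theta,j}]\le1$. The assumption also gives $\bE[Z_n^2\mid\cF_{n-1}]\le v_n$, so each $b_nZ_n$ is square integrable and centered. Jensen's inequality then yields
\begin{equation*}
\bE\Big[\ln\frac1{E_{\Theta,j}}\Big]\le\frac{(j+1)^6}{2\eta^2}\sum_{n=1}^t\bE\Big[\frac{v_n}\Theta\,\one\Big\{\frac{v_n}\Theta<\frac{e^{(j+1)^2}}t\Big\}\Big].
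\end{equation*}
Whatever the value of $v_n$, the sum over $\Theta$ of the quantity inside the last expectation is a geometric series bounded by $2e^{(j+1)^2}/t$. The total logarithmic loss is therefore at most $L_j=\eta^{-2}(j+1)^6e^{(j+1)^2}$, and Lemma~\ref{lem:union} gives $\bE[\sup_\Theta E_{\Theta,j}]\le4L_j$. We define $U$ by
\begin{equation}
\label{eq:U}
e^U=1+\sum_{j\ge0}\frac{\sup_\Theta E_{\Theta,j}}{2^{j+3}L_j},
\end{equation}
so that $\bE[e^U]\le2$. The rest of the proof is deterministic.

\emph{Step 2: Nested constraints.} Let $V=\sum_nv_n=t\overline f$ and select $\Theta\in[V+c^2,2(V+c^2))$. Let $S_i$ and $V_i$ be the sums of $Z_n$ and of $v_n$ over the rounds of level $i$. Set
\begin{equation*}
g_i(b)=b|S_i|-\frac{b^2(V_i+\rho_i)}2,\qquad y_i=\max_{b\ge0,\ bc\le1}g_i(b)=g_i(b_i^*)\ge0.
\end{equation*}
On $[0,(2\Theta)^{-1/2}]$ we have $bc\le1$ and $g_i\ge-1/2$. By concavity, on the interval $(1-\eta)b_i^*+\eta[0,(2\Theta)^{-1/2}]$ we have $bc\le1$ and $g_i\ge(1-\eta)y_i-\eta/2$. Restrict each $\xi_i$ to this interval, reflected if $S_i<0$. No truncation then occurs in $b_n$, and the Gaussian integral factorizes, giving
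\begin{equation*}
E_{\Theta,j}\ge\prod_{i=0}^j\frac{\eta^2}{5(i+1)^3}\,e^{(1-\eta)y_i}.
\end{equation*}
Together with \eqref{eq:U}, this shows
\begin{equation*}
(1-\eta)\sum_{i\le j}y_i\le U+\ln(2^{j+3}L_j)+(j+1)\ln\frac{5(j+1)^3}{\eta^2}\le U+(1+\eta)j^2+C_\eta
\end{equation*}
for some $C_\eta\ge1$. As $(1+\eta)/(1-\eta)\le1+3\eta\le2$, we obtain
\begin{equation}
\label{eq:nested}
\sum_{i\le j}y_i\le(1+3\eta)(u+j^2)\qquad\text{for all }j\ge0.
\end{equation}

\emph{Step 3: Summing over the levels.} Using $g_i(1/(c+x))\le y_i$ and optimizing $x>0$, we get
\begin{equation}
\label{eq:three}
|S_i|\le\sqrt{2y_iV_i}+\sqrt{2y_i\rho_i}+cy_i.
\end{equation}
Let $\lambda$ be as in \eqref{eq:gamma}. We have $\sqrt{2y_iV_i/t}\le y_i/\lambda(i^2)+\lambda(i^2)V_i/(2t)$. Summation by parts and \eqref{eq:nested} give
\begin{equation*}
\sum_i\frac{y_i}{\lambda(i^2)}\le(1+3\eta)\Big(\frac u{\lambda(0)}+\sum_{i\ge1}\frac{i^2-(i-1)^2}{\lambda(i^2)}\Big)\le(1+3\eta)\Big(\frac u{\lambda(0)}+\int_0^\infty\frac{ds}{\lambda(s)}\Big).
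\end{equation*}
If $v_n$ is the $k$-th largest term, then $kv_n\le\Theta$, so $\ell_n^2\le\ln(t/k)$. Hence $\frac1t\sum_i\lambda(i^2)V_i\le\int_0^1\lambda(\ln\frac1x)f(x)\,dx$. The first terms in \eqref{eq:three} thus sum to at most $(1+3\eta)\sqrt t\,\Gamma_u(f)$.

By \eqref{eq:nested}, $y_i\le2u(i+1)^2$. The second terms therefore sum to at most
\begin{equation*}
4\eta\sqrt{u\Theta}\le4\eta\sqrt{2u}\,(\sqrt V+c)\le4\eta\sqrt t\,\Gamma_u(f)+2cu,
\end{equation*}
where we used \eqref{eq:sandwich}. Finally, empty levels have $y_i=0$, and occupied levels have $i^2\le\ln(\|f\|_\infty/\overline f)$. By \eqref{eq:nested}, the third terms sum to at most $2c(u+\ln(\|f\|_\infty/\overline f))$.
\end{IEEEproof}

For sub-Gaussian increments we may take $c=0$. By \eqref{eq:burst}, the worst-case term $\ln t$ of \cite[Theorem 1]{cqrz} can then be replaced by $\ln(t\max_nv_n/\sum_nv_n)$, which is at most $\ln t$ and is bounded when the variance is evenly spread.

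\subsection{Parameter-Free PAC-Bayes Bound Without a Floor}

\begin{theorem}[Profile PAC-Bayes bound]
\label{thm:upper}
Let $\eta,\beta\in(0,1)$ and let $\mu$ be a fixed prior. For every logger and every $t$, with probability at least $1-\beta$, all policies $\pi$ satisfy
\begin{equation}
\label{eq:upper}
|\cR(\pi)-\IS|\le(1+\eta)\frac{\Gamma_D(F_\pi)}{\sqrt t}+C_\eta\frac{D+\ln(1/\varepsilon_\pi)}{t\varepsilon_\pi},
\end{equation}
where $D=\KL+\ln\frac1\beta+C_\eta$.
\end{theorem}

\begin{IEEEproof}
Let $\eta\le1/3$. For $|x|\le\eta$ we have $e^x\le1+x+(1+\eta)x^2/2$. By \eqref{eq:moments}, Proposition~\ref{prop:mart} applies to each action with $v_n=(1+\eta)W_n(a)$ and $c_n=W_n(a)/\eta$. Call the resulting variable $U(a)$.

By Markov's inequality, $\bE_{A\sim\mu}[e^{U(A)}]\le2/\beta$ with probability at least $1-\beta$. On this event, Lemma~\ref{lem:dv} gives $\bE_{A\sim\pi}[U(A)]\le\KL+\ln(2/\beta)$ for all $\pi$. We average the bound of Proposition~\ref{prop:mart} over $A\sim\pi$. For the first term, we use the joint concavity of $\Gamma$. For the second, we use $1\le\overline F_a\le\|F_a\|_\infty\le1/\varepsilon_\pi$ on the support of $\pi$. This gives \eqref{eq:upper} with leading factor $(1+7\eta)\sqrt{1+\eta}$, and it remains to rename $\eta$.
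\end{IEEEproof}

Some second-order term or range restriction is needed, and the restriction printed in \cite[Theorem 2]{gos} does not suffice. Take $t=1$, $\beta=1/2$, and $100$ actions with reward $1$, under uniform logging and a uniform prior. The point mass at $A_1$ meets that restriction and has error $99$, whereas the stated bound is below $44$.

\subsection{A Matching Lower Bound for Every Profile}

Consider the actions $\{0,1,\ldots,K\}$, with all rewards equal to $1$, and let $\mu$ be uniform on $\{1,\ldots,K\}$. Each point mass at $a\ge1$ has relative entropy $\ln K$. We only require a competing bound to hold for these $K$ policies, and only on one side.

\begin{definition}[Valid radius]
A \emph{radius} is a map $B$ from profiles to $[0,\infty]$ such that $B(f)\le B(g)$ whenever $f\le g$. It is \emph{$(K,\beta,t)$-valid} if, on the above bandit, every logger satisfies
\begin{equation*}
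\bP\big[M_t(a)/t\le B(F_a)\text{ for all }a=1,\ldots,K\big]\ge1-\beta.
\end{equation*}
\end{definition}

A radius may depend on $K$, $\beta$, and $t$ in any way. In particular, it may be tuned in advance to a few chosen sizes of the weights, as \eqref{eq:source} is. The next theorem shows that this is the only way to beat $\Gamma_D$.

\begin{theorem}[Lower bound for every profile]
\label{thm:lower}
For every $\eta\in(0,1)$ there is $D_\eta$ with the following property. Let $K\ge1$ and $\beta\in(0,1/2]$ satisfy $D=\ln(K/\beta)\ge D_\eta$, and let $f\ge1$ be any profile. There is $C=C(\eta,K,\beta,f)<\infty$ such that, for every $t$ and every $(K,\beta,t)$-valid radius $B$,
\begin{equation}
\label{eq:lower}
B(\theta f)\ge(1-\eta)\frac{\Gamma_D(\theta f)}{\sqrt t}
\end{equation}
for all $\theta\in[1,t]$ outside a set $\cS$ with $\int_\cS d\theta/\theta\le C$.
\end{theorem}

The interval $[1,t]$ has logarithmic measure $\ln t$, so the exceptional scales form a vanishing fraction of it. Note also that $D_\eta$ does not depend on $f$. When $\theta\ln^2\theta=o(t)$, the second term of \eqref{eq:upper} is negligible. The two theorems then agree up to the factor $(1+C_\eta/D)(1+\eta)/(1-\eta)$.

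\begin{IEEEproof}
We take $\eta<1/4$ and prove \eqref{eq:lower} with $1-4\eta$ in place of $1-\eta$. Write $\Gamma=\Gamma_D(f)$. Choose $\alpha\in(0,1/2]$, depending only on $\eta$, with $\overline\Phi(z)\ge\alpha e^{-(1+\eta)z^2/2}$ for all $z\ge0$. Define $h>0$ and $D_\eta$ by
\begin{equation*}
\alpha e^{\eta h}=2,\qquad e^{h-\eta D_\eta}=\eta/120.
\end{equation*}

\emph{Step 1: Thresholds.} For an integer $J$, let $\cI_j=(e^{-(j+1)h},e^{-jh}]$ for $0\le j<J$, let $\cI_J=(0,e^{-Jh}]$, and let $V_j=\int_{\cI_j}f>0$. Consider the convex program
\begin{equation*}
G=\max\Big\{\sum_{j=0}^Jx_j\sqrt{V_j}\ :\ \sum_{i\le j}\frac{x_i^2}2\le D+(j+1)h\ \text{ for }0\le j\le J\Big\}.
\end{equation*}
The origin is strictly feasible, so a maximizer $x$ has Lagrange multipliers $\nu_j\ge0$ with $\sqrt{V_j}=x_j\sum_{i\ge j}\nu_i$. The numbers $\lambda_j=1/\sum_{i\ge j}\nu_i$ are thus finite and non-decreasing, $x_j=\lambda_j\sqrt{V_j}$, and $G=\sum_j\lambda_jV_j$. Complementary slackness gives
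\begin{equation*}
\frac D{\lambda_0}+\sum_j\frac h{\lambda_j}=\sum_j\nu_j\big(D+(j+1)h\big)=\sum_i\frac{x_i^2}{2\lambda_i}=\frac G2.
\end{equation*}
In \eqref{eq:gamma}, take $\lambda(s)=\lambda_j$ on $[jh,(j+1)h)$ for $j\le J$, and $\lambda(s)=\lambda_J+e^{s/2}$ for larger $s$. This yields $\Gamma\le G+(2+\|f\|_\infty)e^{-(J+1)h/2}$. We fix $J$ so large that $G\ge(1-\eta)\Gamma$.

Put $z_j=\sqrt{1-2\eta}\,x_j$, $p_j=\overline\Phi(z_j)$, and $p=\prod_jp_j\le1/2$. Since $(1+\eta)(1-2\eta)\le1-\eta$, the constraints give
\begin{equation*}
\prod_{i\le j}p_i\ge\alpha^{j+1}e^{-(1-\eta)(D+(j+1)h)}=2^{j+1}e^{-(1-\eta)D-(j+1)h}.
\end{equation*}
Consequently,
\begin{equation}
\label{eq:budget}
\sum_{j=0}^J\frac{e^{-jh}}{\prod_{i\le j}p_i}\le e^{(1-\eta)D+h}\le\frac{\eta e^D}{120}.
\end{equation}

\emph{Step 2: An idealized game.} A \emph{trial} takes the tests $J,J-1,\ldots,0$ in this order, and passes test $j$ independently with probability $p_j$. If it fails test $j$, it stops and costs $e^{-jh}$. We run at most $N=\lceil6e^{-D}/p\rceil$ independent trials, stopping when one passes every test. The game is \emph{won} if this happens and the failed trials cost at most $\eta$ in total.

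By \eqref{eq:budget}, the mean cost of a trial, given that it fails, is at most
\begin{equation*}
\frac1{1-p}\sum_je^{-jh}\prod_{i>j}p_i\le\frac{\eta pe^D}{60}.
\end{equation*}
Given that trial $m\le N$ is the first to succeed, the mean total cost is therefore at most $(N-1)\eta pe^D/60\le\eta/10$. By Markov's inequality, the game is won with probability at least
\begin{equation}
\label{eq:win}
0.9\big(1-\exp(-6e^{-D})\big)\ge1.7e^{-D},
\end{equation}
where we used concavity and $e^{-D}\le1/2$.

\emph{Step 3: The logger.} Let $Q>\max\{K,\|f\|_\infty\}$ be a large constant, which will depend only on $(\eta,K,\beta,f)$. Let $\cS$ be the set of $\theta\in[1,t]$ with $B(\theta f)<(1-4\eta)\Gamma\sqrt{\theta/t}$. It is measurable because $B$ is monotone. Suppose, for a contradiction, that $\int_\cS d\theta/\theta>(N+3)\ln Q$.

Then $\cS\cap[Q^2,t/Q]$ has logarithmic measure greater than $N\ln Q$. Averaging over the geometric progressions of ratio $Q$ shows that this set contains points $\theta_1,\ldots,\theta_N$ with $\theta_{m+1}\ge Q\theta_m$. In particular $t\ge Q^3$, so $\tau=\lfloor(1-\eta)t\rfloor\ge(1-2\eta)t$ for large $Q$.

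The logger plays one game for each action $a\ge1$, all in parallel. In the $k$-th round of trial $m$ for action $a$, where $k\le\tau$, it uses
\begin{equation*}
W_n(a)=\theta_mf(k/\tau).
\end{equation*}
Test $j$ consists of the rounds with $k/\tau\in\cI_j$. After a failed test, the next trial starts at once. After a successful trial, or after $N$ failed ones, the action is \emph{idle} and has $W_n(a)=Q$. Action $0$ receives the remaining probability, which is at least $1-K/Q$.

To make the games independent, we decide the tests with surrogates of $X_n(a)=\one\{A_n=a\}$. Given the past, let $Y_n(1),\ldots,Y_n(K)$ be independent Bernoulli variables with means $\pi_n(a)$, and couple this vector maximally with $(X_n(1),\ldots,X_n(K))$. Both vectors equal the $a$-th unit vector with probability at least $\pi_n(a)(1-K/Q)$. Hence
\begin{equation}
\label{eq:couple}
\bP[X_n(a)\ne Y_n(a)\mid\text{past}]\le2K\pi_n(a)/Q.
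\end{equation}
Test $j$ of trial $m$ is passed if the sum of $W_n(a)Y_n(a)-1$ over its rounds is at least $z_j\sqrt{\tau\theta_mV_j}$.

The logger can draw $Y_n$ after seeing $A_n$, using an independent seed. For each fixed value of the seeds, it is a logger in the sense of Section~\ref{sec:prelim}, with the same probabilities $\pi_n$. The validity of $B$ therefore applies to it.

Since $\pi_n(a)$ depends only on $Y^{n-1}(a)$, the $K$ games are independent. To compute their winning probabilities, we may let them continue past round $t$. The summands of a test are independent, centered, and bounded by $\theta_m\|f\|_\infty$. Each has variance $W_n(a)-1$, so by a Riemann sum their total variance is $\tau\theta_mV_j(1+o(1))$ as $Q\to\infty$. Since $\theta_m/\tau\le2/Q$, the Berry-Esseen theorem shows that the test is passed with probability $p_j+o(1)$, uniformly in $t$ and $\theta_m$.

The winning probability is a fixed polynomial in these $N(J+1)$ probabilities. By \eqref{eq:win}, it is at least $1.6\beta/K$ for large $Q$. So some action wins with probability at least $1-e^{-1.6\beta}\ge1.1\beta$. A trial that fails test $j$ lasts at most $te^{-jh}$ rounds, so a winning game ends within $\eta t+\tau\le t$ rounds.

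\emph{Step 4: The error of a winner.} For $a\ge1$ and $m\le N$, let $\Xi_m(a)$ be the sum over $n\le t$ of the following terms:
\begin{itemize}
\item $W_n(a)X_n(a)-1$, if $a$ is idle or in a trial before the $m$-th;
\item $W_n(a)(X_n(a)-Y_n(a))$, if $a$ is in trial $m$;
\item zero otherwise.
\end{itemize}
The three cases are predictable, so the terms are martingale differences. In the first case $W_n(a)\le\theta_m\|f\|_\infty/Q$, and in the second we can use \eqref{eq:couple}. This gives $\bE[\Xi_m(a)^2]\le2Kt\theta_m\|f\|_\infty/Q$. For large $Q$, Chebyshev's inequality and a union bound show that $|\Xi_m(a)|\le\eta\Gamma\sqrt{t\theta_m}$ for all $a$ and $m$, except with probability less than $0.1\beta$.

With probability greater than $\beta$, these inequalities hold and some action $a$ wins, say in trial $m$. Then
\begin{equation*}
M_t(a)\ge\sqrt{\tau\theta_m}\sum_jz_j\sqrt{V_j}+\Xi_m(a)\ge\big((1-2\eta)(1-\eta)-\eta\big)\Gamma\sqrt{t\theta_m}\ge(1-4\eta)\Gamma\sqrt{t\theta_m}.
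\end{equation*}
The weights of $a$ in trial $m$ are $\theta_mf(k/\tau)\le\theta_mf(k/t)$ for $k\le\tau$. All its other weights are at most $\theta_m\le\theta_mf(1)$. Hence $F_a\le\theta_mf$. As $\theta_m\in\cS$, we conclude that $M_t(a)/t>B(\theta_mf)\ge B(F_a)$ with probability greater than $\beta$. This contradicts validity, and proves the theorem with $C=(N+3)\ln Q$.
\end{IEEEproof}

\subsection{An Integral Test for Replacing the Floor}

We now return to bounds of the simple form \eqref{eq:source}. Let $\Psi:[0,\infty)\to[0,\infty)$ be convex, with $\Psi(0)=0$ and $\Psi(1)=1$. Define
\begin{equation*}
\|f\|_\Psi=\inf\Big\{c>0:\int_0^1\Psi(f/c)\le1\Big\},\qquad I_\Psi=\int_1^\infty\frac{dx}{\Psi(x)}.
\end{equation*}
The Orlicz mean $\|f\|_\Psi$ is a norm and lies between $\overline f$ and $\|f\|_\infty$. In particular, $\|F_\pi\|_\Psi\le1/\varepsilon$ under the assumption of \cite{gos}.

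\begin{theorem}[Integral test]
\label{thm:test}
Let $\eta\in(0,1)$.

(a) Theorem~\ref{thm:upper} remains true, with $C_\eta$ independent of $\Psi$, if the first term of \eqref{eq:upper} is replaced by
\begin{equation*}
(1+\eta)\sqrt{\frac{2\|F_\pi\|_\Psi}t}\,\Big(\sqrt D+\sqrt{I_\Psi}\Big).
\end{equation*}

(b) Let $K$, $\beta$, and $D$ be as in Theorem~\ref{thm:lower}. Let $r_t\ge0$ be non-decreasing functions with $\sqrt t\,r_t(x)\to0$ for every fixed $x$, and let $\gamma\in[0,\infty)$. If
\begin{equation*}
B_t(f)=\sqrt{\frac{2\gamma\|f\|_\Psi}t}+r_t(\|f\|_\infty)
\end{equation*}
is $(K,\beta,t)$-valid for infinitely many $t$, then $\gamma\ge(1-\eta)^2\max\{D,\,I_\Psi-2\}$. In particular, no such $\gamma$ exists when $I_\Psi=\infty$.
\end{theorem}

\begin{IEEEproof}
(a) Let $\|f\|_\Psi=1$. Put $y_s=e^{(1-\eta)s}$ and $\lambda(s)=\min\{\Psi(y_s)/y_s,\ \eta^2e^{\eta s/2}/2\}$. This function is non-decreasing, because $\Psi(y)/y$ is. Let $x=e^{-s}$. If $f(x)\ge y_s$, then $\lambda(s)f(x)\le\Psi(f(x))$. Otherwise, $\lambda(s)f(x)\le\eta^2e^{(1-\eta/2)s}/2$. Therefore
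\begin{equation*}
\int_0^1\lambda\Big(\ln\frac1x\Big)f(x)\,dx\le1+\eta,\qquad\int_0^\infty\frac{ds}{\lambda(s)}\le\frac{I_\Psi}{1-\eta}+\frac4{\eta^3}.
\end{equation*}
Optimizing over the multiples of $\lambda$ gives $\Gamma_0(f)^2\le2(1+\eta)\big(I_\Psi/(1-\eta)+4/\eta^3\big)$. We insert this in \eqref{eq:sandwich} and use $\overline f\le1$ and homogeneity. A constant $C'$ added to $\sqrt D$ is absorbed through $(\sqrt D+C')^2\le(1+\eta)(D+C'^2/\eta)$. Renaming $\eta$ proves the claim.

(b) Fix a profile $f\ge1$. For each large $t$ at which $B_t$ is valid, Theorem~\ref{thm:lower} provides $\theta\in[1,e^{C+1}]$ satisfying \eqref{eq:lower}. Multiplying by $\sqrt{t/\theta}$ and letting $t\to\infty$ gives
\begin{equation}
\label{eq:dominate}
2\gamma\|f\|_\Psi\ge(1-\eta)^2\,\Gamma_D(f)^2.
\end{equation}
By homogeneity, \eqref{eq:dominate} holds for $f+\zeta$ for any profile $f$ and any $\zeta>0$. Since $\Gamma_D$ is monotone, letting $\zeta\to0$ extends it to all profiles. The choice $f=1$ gives $\gamma\ge(1-\eta)^2D$.

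For the other bound, let $q(y)$ be the Lebesgue measure of $\{f>y\}$. Minimizing over $\lambda(s)$ pointwise in \eqref{eq:gamma}, and then using Fubini's theorem, we get
\begin{equation}
\label{eq:lorentz}
\Gamma_D(f)\ge\sqrt2\int_0^1\sqrt{\frac{f(x)}x}\,dx=\sqrt2\int_0^\infty\sqrt{\frac{q(y)}y}\,dy.
\end{equation}
Let $\psi$ be the right derivative of $\Psi$, so that $\psi(y)\ge\Psi(y)/y\ge1$ for $y\ge1$. Fix $T>1$ and put $\Lambda=\int_1^Tdy/(y\psi(y))$. Choose
\begin{equation*}
q(y)=\frac1{(1+\Lambda)\,y\,\psi(y)^2}\qquad\text{for }1\le y<T,
\end{equation*}
with $q=q(1)$ on $[0,1)$ and $q=0$ on $[T,\infty)$. This function is non-increasing, right-continuous, and at most $1$, so it comes from a profile $f$. We have
\begin{equation*}
\int_0^1\Psi(f)=\int_0^\infty\psi q=q(1)+\frac\Lambda{1+\Lambda}\le1,
\end{equation*}
and hence $\|f\|_\Psi\le1$. By \eqref{eq:lorentz}, $\Gamma_D(f)^2/2\ge\Lambda^2/(1+\Lambda)\ge\Lambda-1$. Finally,
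\begin{equation*}
\int_1^T\frac{dy}{\Psi(y)}-\Lambda\le\int_1^T\frac{y\psi(y)-\Psi(y)}{\Psi(y)^2}\,dy=1-\frac T{\Psi(T)}\le1.
\end{equation*}
Letting $T\to\infty$ in \eqref{eq:dominate} gives $\gamma\ge(1-\eta)^2(I_\Psi-2)$.
\end{IEEEproof}

\begin{example}[Power means]
For $\Psi(x)=x^p$ with $p>1$, we have $I_\Psi=1/(p-1)$. So $1/\varepsilon$ in the leading term \eqref{eq:source} can be replaced, for instance, by the root mean square of the realized weights. As $p\downarrow1$, the cost $1/(p-1)$ is unavoidable.
\end{example}

\begin{example}[Logarithmic means]
Let $\Psi(x)=x(1+\ln^+x)^\kappa$ with $\kappa\ge0$. Then $I_\Psi$ is finite exactly when $\kappa>1$. The single burst of Example~\ref{ex:burst} costs only one logarithm, which suggests that $\kappa=1$ should suffice. Theorem~\ref{thm:test} shows that it does not: the logger can nest bursts of many lengths, and their errors add up.
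\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have determined how far the dependence on the exploration floor in \cite{gos} can be improved. Among bounds that are monotone functions of the sorted weights, the optimal leading term is $\Gamma_D/\sqrt t$, for every profile and at all but a vanishing fraction of the scales. An Orlicz mean can replace $1/\varepsilon$ exactly when $\int_1^\infty dx/\Psi(x)$ converges. We have not optimized $C_\eta$, and the constant $C$ of Theorem~\ref{thm:lower} is large, so the lower bound takes effect only at long horizons. It also concerns the importance sampling estimate specifically. The corresponding question for estimates that reweight the rounds adaptively is left for future work.

\begin{thebibliography}{13}

\bibitem{gos}
A.~Gouverneur, T.~J. Oechtering, and M.~Skoglund, ``Refined PAC-Bayes bounds for offline bandits,'' 2025, arXiv:2502.11953.

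\bibitem{seldin11}
Y.~Seldin, F.~Laviolette, J.~Shawe-Taylor, J.~Peters, and P.~Auer, ``PAC-Bayesian analysis of martingales and multiarmed bandits,'' 2011, arXiv:1105.2416.

\bibitem{seldin12}
Y.~Seldin, F.~Laviolette, N.~Cesa-Bianchi, J.~Shawe-Taylor, and P.~Auer, ``PAC-Bayesian inequalities for martingales,'' \emph{IEEE Transactions on Information Theory}, vol.~58, no.~12, pp. 7086--7093, 2012.

\bibitem{flynn}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters, ``PAC-Bayes bounds for bandit problems: A survey and experimental comparison,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, vol.~45, no.~12, 2023.

\bibitem{rts}
B.~Rodr\'iguez-G\'alvez, R.~Thobaben, and M.~Skoglund, ``More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity,'' \emph{Journal of Machine Learning Research}, vol.~25, 2024.

\bibitem{bals15}
A.~Balsubramani, ``PAC-Bayes iterated logarithm bounds for martingale mixtures,'' 2015, arXiv:1506.06573.

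\bibitem{bals14}
A.~Balsubramani, ``Sharp finite-time iterated-logarithm martingale concentration,'' 2014, arXiv:1405.2639.

\bibitem{cqrz}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy, ``Self-normalized martingales and uniform regret bounds for linear regression,'' 2026, arXiv:2605.01628.

\bibitem{rs}
H.~Robbins and D.~Siegmund, ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{The Annals of Mathematical Statistics}, vol.~41, pp. 1410--1429, 1970.

\bibitem{dkl}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai, ``Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws,'' \emph{The Annals of Probability}, vol.~32, 2004.

\bibitem{derrida}
B.~Derrida, ``A generalization of the random energy model which includes correlations between energies,'' \emph{Journal de Physique Lettres}, vol.~46, 1985.

\bibitem{nrtv}
F.~Nazarov, A.~Reznikov, S.~Treil, and A.~Volberg, ``A Bellman function proof of the $L^2$ bump conjecture,'' \emph{Journal d'Analyse Math\'ematique}, vol.~121, 2013.

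\bibitem{dv}
M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \emph{Communications on Pure and Applied Mathematics}, vol.~28, no.~1, pp. 1--47, 1975.

\end{thebibliography}

\end{document}
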